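# Worst-Case Coverage of Bootstrap-Smoothed Inference for Two-Sample Mendelian Randomization under the Majority Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Many pleiotropy-robust methods for two-sample Mendelian randomization (MR) assume that most genetic variants are valid instruments. The MR-ALasso-B procedure of Qasim, Wang and Bhatt resamples the variants, selects instruments in each resample, and reports the average estimate with Efron's delta-method standard error. However, a resample of a valid majority need not have a valid majority. In this paper, we determine the effect of such resamples on coverage, when the number of variants grows and the direct effects are separated from zero. They can make the estimator inconsistent. Nevertheless, with a moderate number of replicates, the interval is asymptotically valid, uniformly over all valid majorities, at every nominal level above a threshold of about 82%. Below this threshold its worst-case coverage is zero. Using infinitely many replicates lowers the worst-case coverage of the 95% interval to an explicit constant, about 93.4%. The loss is caused by discarding replicates that select a single instrument. If these are kept, the interval is valid for any diverging number of replicates once the critical value exceeds $\sqrt{\pi/2}$, and this constant is sharp.

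## 1 Introduction

Mendelian randomization estimates the effect of an exposure on an outcome by treating genetic variants as instruments. A variant with a direct effect on the outcome is invalid, and the analyst does not know which variants these are. The causal effect remains identified if fewer than half are invalid (Kang et al., 2016). Under this majority rule, an adaptive lasso (Zou, 2006) started from the median ratio estimate selects the valid instruments consistently (Windmeijer et al., 2019).

Qasim, Wang and Bhatt (2026) developed this approach for summary data under the name MR-ALasso. For inference they proposed MR-ALasso-B, which applies the bootstrap smoothing of Efron (2014) to resamples of the variants. They derived its delta-method variance formula and left its asymptotic theory open. Their simulations suggest a difficulty. In their equal-strength Model-II design with 45 invalid variants out of 100 and no causal effect, MR-ALasso has mean 0.002. MR-ALasso-B has mean 0.233, and still 0.218 when the sample size is doubled. In that design about 13% of the resamples have an invalid majority, whatever the sample size.

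That resampling can push contamination past a breakdown point is well known in robust statistics (Singh, 1998). Its consequences for Efron's interval do not appear to have been studied. The closest work is that of Xie et al. (2026), who combine variant-level bagging and Efron's standard error with a different selection rule. They work under high-level conditions on the bootstrap selection, under which the bagged estimator is asymptotically unbiased and normal. Kabaila and Wijethunga (2019) computed the minimum coverage of Efron's interval for a parametric bootstrap with two nested regression models. Hahn and Liao (2021) showed that inconsistent bootstrap standard errors err on the conservative side when the bootstrap distribution is consistent. None of these results covers an interval whose centre is made inconsistent by the resampling. Burman, Datta and Ogburn (2026) note that they know of no general coverage proof for resampling and model-averaging intervals with invalid instruments.

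In this paper, we ask whether the MR-ALasso-B interval survives the resamples that violate its identifying assumption. The answer rests on an inequality: the bias produced by these resamples is asymptotically at most 1.34 times the standard error that they produce. This holds however slim the majority and however the invalid ratios are arranged. We use it to find the exact asymptotic worst-case coverage, both for the procedure as proposed and for a simple modification.

Section 2 sets out the model and the procedure, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Two-Sample Mendelian Randomization Framework

### 2.1 Summary-level data model

There are $J=J_n$ variants, and $n$ indexes the sample sizes. Let $\alpha_j$ be the direct effect of variant $j$. Write $\mathcal A=\{j:\alpha_j\ne0\}$, $\mathcal V=\mathcal A^c$ and $s=|\mathcal A|$. Fix $K\ge2$ and a sequence $0<\Delta_n\le1$.

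**Assumption 1.** We observe mutually independent
$$\hat\beta_{Xj}\sim N(\beta_{Xj},\sigma_{Xj}^2),\qquad \hat\beta_{Yj}\sim N(\theta\beta_{Xj}+\alpha_j,\sigma_{Yj}^2),$$
with known variances. The parameter space $\mathcal P_n$ is defined by $|\theta|\le K$ and the following conditions.

(i) $s<J/2$.

(ii) $\Delta_n\le|\alpha_j|\le K$ for $j\in\mathcal A$.

(iii) $|\beta_{Xj}|$, $n\sigma_{Xj}^2$ and $n\sigma_{Yj}^2$ lie in $[1/K,K]$ for all $j$.

Put $r_j=\hat\beta_{Yj}/\hat\beta_{Xj}$ and $a_j=\hat\beta_{Xj}^2/\sigma_{Yj}^2$. The oracle inverse-variance weighted (IVW) estimator, which uses only $\mathcal V$, has asymptotic variance
$$\tau^2=Q^{-2}\sum_{j\in\mathcal V}\frac{\beta_{Xj}^2(\sigma_{Yj}^2+\theta^2\sigma_{Xj}^2)}{\sigma_{Yj}^4}\asymp\frac1{nJ},\qquad Q=\sum_{j\in\mathcal V}\frac{\beta_{Xj}^2}{\sigma_{Yj}^2}.$$

### 2.2 Bootstrap smoothing

A resample is a count vector $W\sim\mathrm{Multinomial}(J;1/J,\dots,1/J)$. For a value $w$, let $M=M(w)$ be the median of the resampled ratios. When $J$ is even, we take the lower middle value. Given $\nu>0$, MR-ALasso minimizes
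$$\sum_jw_j\left\{\frac{(\hat\beta_{Yj}-\vartheta\hat\beta_{Xj}-\alpha'_j)^2}{2\sigma_{Yj}^2}+\frac{\lambda|\alpha'_j|}{|\hat\beta_{Yj}-M\hat\beta_{Xj}|^\nu}\right\}\tag{1}$$
over $(\vartheta,\alpha')$. A zero denominator forces $\alpha_j'=0$. Variant $j$ is *selected* if $w_j>0$ and its fitted direct effect is zero. The replicate $T(w)$ is the average of the selected $r_j$ with weights $w_ja_j$. It is always defined, because the median variant is selected.

We compare two choices of the set $\mathcal R$ of retained resamples.

- The **discarding rule**, used by Qasim et al., retains $w$ if at least two distinct variants are selected.
- The **keeping rule** retains every $w$.

Let $\hat E$ denote the average over $B=B_n\to\infty$ independent resamples, counted before any are discarded. We allow $B=\infty$, the ideal bootstrap, in which case $\hat E$ is the bootstrap expectation $E_*$. The estimator, standard error and interval are
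$$\tilde\theta=\hat E[T\mid\mathcal R],\qquad \hat\sigma=\big\|\widehat{\mathrm{Cov}}(W,T\mid\mathcal R)\big\|,\qquad \mathrm{CI}=[\tilde\theta-z\hat\sigma,\ \tilde\theta+z\hat\sigma],$$
where $\|\cdot\|$ is the Euclidean norm. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The nominal level is $2\Phi(z)-1$, and the asymptotic worst-case coverage is
$$\mathrm{CP}(z)=\liminf_{n\to\infty}\ \inf_{\mathcal P_n}P(\theta\in\mathrm{CI}).$$

Put $\delta=n^{-1/2}\log n$, and write $x_n\ll y_n$ for $x_n=o(y_n)$.

**Assumption 2.** $\log n\ll J\ll n$. The tuning parameter may depend on the data and on $w$, but lies in a nonrandom interval $[\lambda_n^-,\lambda_n^+]$ with
$$n\delta^{1+\nu}\ll\lambda_n^-\le\lambda_n^+\ll n\Delta_n^{1+\nu}/J.$$

For constant $\Delta_n$ and $J\le\sqrt n$, this range contains the one in Proposition 3.1 of Qasim et al., up to a logarithmic factor. Any tuning rule confined to it is allowed. The sharpness results use a narrower regime, which implies Assumption 2.

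**Assumption 3.** $\nu\ge1$, $\Delta_n$ is constant, and $\lambda=\lambda_n$ is nonrandom. With $\eta=(\lambda_n/n)^{1/(1+\nu)}$,
$$J\ge(\log n)^6,\qquad J^6\eta+J\delta/\eta\to0.$$

For example, one may take $\nu=1$, $\lambda_n=n^\gamma$ with $0<\gamma<1/2$, and $J$ a sufficiently small power of $n$.

## 3 Worst-Case Coverage of MR-ALasso-B

For a standard normal variable $N$ and $0<y\le\infty$, define
$$g(y)=E[N\mid0<N<y]-E[N\mid N<y]=\frac{\phi(0)-\phi(y)}{\Phi(y)-1/2}+\frac{\phi(y)}{\Phi(y)},$$
$$\kappa_0=\frac1{g(\infty)}=\sqrt{\pi/2},\qquad \kappa_1=\max_y\frac1{g(y)}.$$
Numerically $\kappa_1\approx1.3395$, attained near $y=0.86$. Section B.3 includes the elementary bound $\kappa_1\le\sqrt2$. As critical values, $\kappa_0$ and $\kappa_1$ correspond to nominal levels of about 79% and 82%.

### 3.1 Coverage under the majority rule

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*(i) Under the discarding rule with $B\ll\Delta_n\sqrt{nJ}$, we have $\mathrm{CP}(z)\ge2\Phi(z)-1$ for every $z>\kappa_1$.*

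*(ii) Under the keeping rule, with any $B\to\infty$ or $B=\infty$, we have $\mathrm{CP}(z)\ge2\Phi(z)-1$ for every $z>\kappa_0$.*

*(iii) Suppose $B\gg J$. Under either rule, $(\tilde\theta-\theta)/\tau\Rightarrow N(0,1)$ and $\hat\sigma/\tau\to_p1$ along parameter sequences with $\limsup s/J<1/2$. In particular, (i) and (ii) then hold with equality.*

See Section B.4 for the proof.

The simplest case shows the mechanism. Suppose almost half the variants are invalid, all with ratio $\theta+1$. Let $H$ be the standardized number of invalid draws, so that $T\approx\theta+1\{H>0\}$. The bias is about $1/2$. Efron's standard error is about $E[H1\{H>0\}]\approx\phi(0)$. Their ratio is $\kappa_0$. Lemma 3 shows that no other arrangement gives a larger ratio, and that discarding such resamples in any pattern can raise it only to $\kappa_1$.

### 3.2 Inconsistency and the critical levels

**Theorem 3.2.** *Let Assumptions 1 and 3 hold, with $B\gg J$. There is a parameter sequence along which MR-ALasso selects exactly $\mathcal V$ with probability tending to one, while under both rules $\tilde\theta-\theta$ converges in probability to a positive constant. Along this sequence,*
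$$\frac{\tilde\theta-\theta}{\hat\sigma}\to_p\begin{cases}\kappa_1&\text{under the discarding rule},\\ \kappa_0&\text{under the keeping rule}.\end{cases}$$
*Hence $\mathrm{CP}(z)=0$ for $z<\kappa_1$ and $z<\kappa_0$, respectively.*

The construction is in Section B.5. It shows that the oracle property of MR-ALasso does not pass to its smoothed version, so Theorem 3.1 cannot be obtained from asymptotic normality of $\tilde\theta$.

### 3.3 The ideal bootstrap

The upper bound on $B$ in Theorem 3.1(i) cannot simply be dropped.

**Theorem 3.3.** *Let Assumptions 1 and 3 hold. Under the discarding rule with $B=\infty$, for every $z>\kappa_1$,*
$$\mathrm{CP}(z)=\psi(z):=\min_{x\ge0}P\left(\left|N+\sqrt{\pi/2}\,x\right|\le z\sqrt{1+x^2}\right)<2\Phi(z)-1.$$

Section B.6 contains the proof. Numerically $\psi(1.96)\approx0.934$, and $z\approx2.07$ restores 95% coverage.

A bias much larger than $\tau$ is absorbed by the standard error, and a much smaller bias is harmless. Coverage is lost only when the bias has order $\tau$. With moderate $B$ this cannot happen, because one retained replicate with an invalid median already contributes more. With $B=\infty$, the discarding rule can thin out such replicates until their contribution has exactly this order.

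Under Assumption 3 the results combine as follows.

| Rule | Replicates | Threshold for $z$ | $\mathrm{CP}$ below it | $\mathrm{CP}$ above it | $\mathrm{CP}(1.96)$ |
|---|---|---|---|---|---|
| Discarding | $J\ll B\ll\sqrt{nJ}$ | $\kappa_1$ | 0 | $2\Phi(z)-1$ | 0.950 |
| Discarding | $B=\infty$ | $\kappa_1$ | 0 | $\psi(z)$ | 0.934 |
| Keeping | $B\gg J$, including $\infty$ | $\kappa_0$ | 0 | $2\Phi(z)-1$ | 0.950 |

## 4 Discussion

Resampling the variants can violate the majority rule and make MR-ALasso-B inconsistent. At conventional levels, Efron's standard error grows enough to compensate, apart from the loss quantified in Theorem 3.3. The cost is length: with a slim majority, the interval need not shrink.

The analysis has limitations. First, the instruments are strong and the direct effects are separated from zero. Direct effects of order $n^{-1/2}$ call for other methods, such as those of Guo (2023). Second, we do not treat the midpoint convention for the median when $J$ is even, or a heterogeneity stopping rule that leaves the range in Assumption 2. Third, Theorems 3.2 and 3.3 require slow growth of $J$, and the least favourable configuration in Theorem 3.3 is finely tuned. Finally, under the discarding rule we have not determined $\mathrm{CP}(z)$ for $z>\kappa_1$ and finite $B$ of order $\Delta_n\sqrt{nJ}$ or larger.

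Two recommendations follow. Replicates with one selected instrument should be kept, since the coverage guarantee then holds without a cap on the number of replicates. The unsmoothed estimate should also be reported, since it remains consistent when the centre of the interval does not.

# Supplementary Materials

Positive constants $c,C$ may change between lines. We argue along an arbitrary parameter sequence and pass to subsequences freely, which gives uniformity over $\mathcal P_n$. We work on the event
$$\Omega=\{|\hat\beta_{Xj}-\beta_{Xj}|\le\delta\ \text{ and }\ |r_j-\theta-\alpha_j/\beta_{Xj}|\le\delta\ \text{ for all }j\}.$$
Gaussian tail bounds give $P(\Omega)\to1$. Assumption 2 implies $\delta\ll\Delta_n$. On $\Omega$, therefore, $a_j\asymp n$, all ratios are bounded, and invalid ratios are at least $\Delta_n/(2K)$ from $\theta$. The ratios are almost surely distinct. We write $w_{\mathcal S}=\sum_{j\in\mathcal S}w_j$.

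## A MR-ALasso on one resample

We use the standard equivalence between $\ell_1$-penalized mean shifts and Huber estimation (see She and Owen, 2011). Put
$$c_j=\lambda|\hat\beta_{Xj}|^{1-\nu}|r_j-M|^{-\nu},\qquad \ell_j=c_j/a_j,\qquad [x]_c=\max\{-c,\min(x,c)\}.$$
Minimizing (1) over $\alpha'$ is soft thresholding. The fitted slope $\hat\vartheta$ is thus a root of
$$\Psi(\vartheta)=\sum_jw_j[a_j(r_j-\vartheta)]_{c_j},$$
and a resampled variant is selected exactly when $|r_j-\hat\vartheta|\le\ell_j$. The median variant has $c_j=\infty$. Hence $\Psi$ has slope at most $-cn$ and a unique root. Let $\Psi_{-j}$ be the sum without its $j$th term. A resampled variant with $r_j\ne M$ is selected exactly when
$$\Psi_{-j}(r_j-\ell_j)+w_jc_j\ge0\quad\text{and}\quad-\Psi_{-j}(r_j+\ell_j)+w_jc_j\ge0.\tag{A1}$$

**Lemma 1.** *Let $\epsilon_n=C(J\lambda_n^+/n)^{1/(1+\nu)}$ with $C$ large, so that $\epsilon_n\ll\Delta_n$. For large $n$ and all $w$:*

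*(a) The slope $\hat\vartheta$, every selected ratio, and $T(w)$ are within $\epsilon_n$ of $M$. This holds for any data with all $|\hat\beta_{Xj}|\in[1/(2K),2K]$.*

*(b) If the median variant is valid and $w_{\mathcal V}\ge J/4$, the selected set is $\{j\in\mathcal V:w_j>0\}$.*

*Proof.* (a) Suppose $d=\hat\vartheta-M>0$; the other sign is symmetric. The median variant contributes at most $-cnd$ to $\Psi(\hat\vartheta)=0$. Positive terms have $r_j-M>d$, so their sum is at most $CJ\lambda d^{-\nu}$. Thus $d^{1+\nu}\le CJ\lambda/n$. If $j$ is selected and $|r_j-M|>2|d|$, then $|r_j-M|/2\le\ell_j$. This gives $|r_j-M|^{1+\nu}\le C\lambda/n$. Finally, $T$ is an average of selected ratios.

(b) By (a), no invalid variant is selected. Valid variants have $\ell_j\ge\ell_*:=c(\lambda/n)\delta^{-\nu}\gg\delta$. If $\hat\vartheta>\theta+\delta$, their terms sum to at most $-cnJ\min(\hat\vartheta-\theta-\delta,\ell_*)$. The invalid terms sum to at most $CJ\lambda\Delta_n^{-\nu}=o(nJ\ell_*)$. Together with the symmetric case, this gives $|\hat\vartheta-\theta|=o(\ell_*)$. So $|r_j-\hat\vartheta|\le\ell_j$ for all valid $j$. ∎

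Taking $w=\mathbf 1$ shows that the unsmoothed procedure selects $\mathcal V$ on $\Omega$.

## B Proofs

### B.1 A decomposition

Let $\|X\|_p$ be the $L^p$ norm under the bootstrap law $P_*$. For $a\in\mathbb R^J$, the variable $\langle W-\mathbf1,a\rangle$ is a sum of $J$ independent centred terms. Computing its moments, and using duality for the last bound, gives
$$\|\langle W-\mathbf1,a\rangle\|_2\le\|a\|,\qquad\|\langle W-\mathbf1,a\rangle\|_4\le\sqrt2\|a\|,\qquad\|E_*[(W-\mathbf1)X]\|\le\|X\|_2.\tag{A2}$$
Suppose $\|X\|_4=O_p(1)$, and let $a$ be a function of the data with $\|a\|\le1$. Chebyshev's inequality gives
$$(\hat E-E_*)X=o_p(1),\qquad(\hat E-E_*)[\langle W-\mathbf1,a\rangle X]=o_p(1),$$
$$\|(\hat E-E_*)[(W-\mathbf1)X]\|=O_p(\sqrt{J/B}).\tag{A3}$$
We refer to all three bounds as (A3). The last is the Monte Carlo effect studied by Wager et al. (2014).

Let $\mathcal U$ and $\mathcal L$ be the invalid variants with $\alpha_j/\beta_{Xj}$ positive and negative. Reversing signs if necessary, assume $|\mathcal L|\le|\mathcal U|$, so that $|\mathcal L|\le J/4$. Let $\mathcal U_k$ consist of the $k$ members of $\mathcal U$ with the largest ratios, and put
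$$h_k=\frac2{\sqrt J}\Big(\mathbf1_{\mathcal U_k}-\frac kJ\mathbf1\Big),\qquad H_k=\langle W,h_k\rangle=\frac{2(W_{\mathcal U_k}-k)}{\sqrt J},\qquad t_k=\frac{J-2k}{\sqrt J}.$$
Then $\|h_k\|\le1$, and the median variant lies in $\mathcal U_k$ exactly when $H_k>t_k$. (For even $J$, reversing signs produces the upper median. In that case use $t_k=(J-1-2k)/\sqrt J$; nothing else changes.)

We drop the subscript when $k=|\mathcal U|$. The majority rule gives $t>0$. We may assume that $t$ converges in $[0,\infty]$. If the limit is finite, then $H\Rightarrow N(0,1)$. Define
$$G=\{H\le t\},\qquad D=\{H>t\},\qquad A=D\cap\mathcal R,\qquad\rho=\hat E1_A,\qquad f=T-\theta.$$
In either case $P_*(G)\ge1/2-o(1)$.

For $j\in\mathcal V$, put $e_j=\hat\beta_{Yj}-\theta\hat\beta_{Xj}$ and $\zeta_j=\beta_{Xj}e_j/(\sigma_{Yj}^2Q)$. Put $\zeta_j=0$ otherwise. Then $Z=\sum_j\zeta_j/\tau$ is standard normal and independent of the data on invalid variants. Let $u$ be the unit vector obtained by centring $\zeta$ within $\mathcal V$ and normalizing, and let $Y=\langle W,u\rangle$. The nonzero $\zeta_j$ are independent normals with variances of order $\tau^2/J$. Hence $\|\zeta-\tau u\|=o_p(\tau)$.

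Consider the resamples in which $W_{\mathcal L}\ge J/2$, or $W_{\mathcal V}<J/4$, or fewer than two valid variants appear. Hoeffding's inequality handles the first two events, and the third has probability at most $J(1/2+1/J)^J$. Their union therefore has probability at most $e^{-cJ}$, which is smaller than every power of $1/n$. Lemma 1(b) applies to the rest of $G$.

On the exceptional part of $G$, we declare $w$ retained and redefine $f=\langle w,\zeta\rangle$. Since $|f|\le C$ and $\|w\|\le J$, this changes $\tilde\theta$ and $\hat\sigma$ by $o_p(\tau)$. Now $\mathcal R=G\cup A$, and
$$\tilde\theta-\theta=b_0+b_1+o_p(\tau),\qquad\hat\sigma=\|v_0+v_1\|+o_p(\tau),$$
where
$$b_0=\hat E[f1_G\mid\mathcal R],\qquad v_0=\widehat{\mathrm{Cov}}(W,f1_G\mid\mathcal R),$$
$$b_1=\hat E[f1_A\mid\mathcal R],\qquad v_1=\widehat{\mathrm{Cov}}(W,f1_A\mid\mathcal R).$$
Put $F=(M-\theta)1_A$. Lemma 1(a) gives
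$$f1_A=\chi F\ \text{ with }\ \sup_w|\chi-1|\to0,\qquad b_1\ge c\Delta_n\rho.\tag{A4}$$

### B.2 Resamples with a valid median

**Lemma 2.** *We have $b_0=O_p(\tau)$, and $\langle v_0,a\rangle=O_p(\tau)$ for every $a$ as in (A3). For any nonrandom $\rho_n\to0$, on the event $\{\rho\le\rho_n\}$,*
$$b_0=\tau Z+o_p(\tau),\qquad\langle v_0,u\rangle=\tau+o_p(\tau).$$
*If $B\gg J$, then also $\|v_0-\tau u\|=o_p(\tau)$ on this event.*

*Proof.* On the nonexceptional part of $G$, we have $f=\langle W,\zeta+\zeta'\rangle/\Gamma$, where
$$\zeta_j'=\frac{(\hat\beta_{Xj}-\beta_{Xj})e_j}{\sigma_{Yj}^2Q}1\{j\in\mathcal V\},\qquad\Gamma=\frac1Q\sum_{j\in\mathcal V}W_ja_j\ge c.$$
Minkowski's inequality gives $\|\langle W,\zeta'\rangle\|_4=O_p(1/n)=o_p(\tau)$. By (A2), $\|\Gamma-1\|_4=O(\delta+J^{-1/2})$. Also $\langle W,\zeta\rangle=\tau Z+\langle W-\mathbf 1,\zeta\rangle$, which equals $\tau(Z+Y)+o_p(\tau)$ in $L^4$. Thus $X=f1_G/\tau$ satisfies
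$$\|X\|_4=O_p(1),\qquad\|X-(Z+Y)1_G\|_2=o_p(1).$$

Condition on the counts of the invalid variants, which determine $G$. Then $Y$ has mean zero and variance $W_{\mathcal V}/|\mathcal V|\le2$, and $(W-\mathbf1)Y$ has mean $(W_{\mathcal V}/|\mathcal V|)u$. Since $W_{\mathcal V}/|\mathcal V|\to1$ in $L^2$, (A2) gives
$$E_*X=ZP_*(G)+o_p(1),\qquad E_*[(W-\mathbf1)X]=ZE_*[(W-\mathbf1)1_G]+P_*(G)u+o_p(1).$$
By definition,
$$\frac{b_0}\tau=\frac{\hat EX}{\hat E1_{\mathcal R}},\qquad\frac{v_0}\tau=\frac{\hat E[(W-\mathbf1)X]-(b_0/\tau)\hat E[(W-\mathbf1)1_{\mathcal R}]}{\hat E1_{\mathcal R}}.$$
The $O_p$ bounds follow from (A2) and (A3). On $\{\rho\le\rho_n\}$ we have $\|1_{\mathcal R}-1_G\|_2=o_p(1)$, and substitution gives the remaining claims. ∎

### B.3 Resamples with an invalid median

The next lemma is the main inequality. Its proof uses nothing about which part of $D$ is discarded. Put $\kappa=\kappa_1$ under the discarding rule and $\kappa=\kappa_0$ under the keeping rule.

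**Lemma 3.** *(a) $\langle v_1,h\rangle\ge\{t-O_p(1)\}b_1$.*

*(b) For each small $\varepsilon>0$ there is a function $a$ of the data, with $\|a\|\le1$, such that*
$$\langle v_1,a\rangle\ge\{1/\kappa-C\sqrt\varepsilon-o_p(1)\}\,b_1.$$
*On $\{P_*(A)\le\varepsilon\}$ this holds with $\kappa_0$ in place of $\kappa$.*

*Proof.* For any $k$ determined by the data,
$$\langle v_1,h_k\rangle=\hat E\big[(H_k-\hat E[H_k\mid\mathcal R])\chi F\mid\mathcal R\big].\tag{A5}$$
Since $H>t$ on $A$ and $\hat E[H\mid\mathcal R]=O_p(1)$, this proves (a). It also proves (b) if $t\to\infty$.

Suppose that $t$ is bounded. We have $\|H_k-H\|_2^2\le2(t_k-t)/\sqrt J$. Uniformly over $k$ with $t_k$ in a bounded set, therefore,
$$\|H_k-H\|_2\to0,\qquad P_*(\{H_k>t_k\}\triangle\{H>t_k\})\to0.\tag{A6}$$

The events $A_k=\mathcal R\cap\{H_k>t_k\}$ increase with $k$, and $F=\sum_kd_k1_{A_k}$. Here the $d_k\ge0$ are the successive gaps between the ordered ratios in $\mathcal U$, ending with the gap to $\theta$. Let $k_0\ge0$ be the largest index with $P_*(A_{k_0})\le\varepsilon$, and put $y_0=t_{k_0}$. Either $y_0=t$, or Chebyshev's inequality gives $t_{k_0+1}\le\varepsilon^{-1/2}$. So $y_0$ is bounded.

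Take $a=h_{k_0}$. Split $F=F_1+F_2$, where $F_1$ contains the terms with $k\le k_0$. Put $\mu=E_*[H\mid\mathcal R]$. By (A3) and (A6), $\hat E[H_{k_0}\mid\mathcal R]=\mu+o_p(1)$.

*The rare part $F_1$.* All discarded resamples have $H>0$, and $P_*(\mathcal R\cap\{H>y_0\})\le\varepsilon+o(1)$. By Cauchy–Schwarz,
$$E_*[H1_{\mathcal R}]\le E_*[H1\{H\le y_0\}]+\sqrt\varepsilon+o(1)=-\phi(y_0)+\sqrt\varepsilon+o(1).$$
Moreover, $1/2-o(1)\le P_*(\mathcal R)\le\Phi(y_0)+\varepsilon+o(1)$. Wherever $F_1>0$ we have $H_{k_0}>y_0$, and hence
$$H_{k_0}-\mu\ge y_0+\frac{\phi(y_0)}{\Phi(y_0)}-C\sqrt\varepsilon-o(1)\ge\frac1{\kappa_0}-C\sqrt\varepsilon-o(1).\tag{A7}$$
The last step holds because $y+\phi(y)/\Phi(y)$ equals $1/\kappa_0$ at zero and has derivative $\mathrm{Var}(N\mid N<y)>0$. If $P_*(A)\le\varepsilon$, then $F_2=0$ and we are done.

*The remaining part $F_2$.* For $k>k_0$ we have $P_*(A_k)>\varepsilon$. By (A6), $A_k$ differs from $A\cap\{H>t_k\}$ by probability $o(1)$. Raising a lower cutoff cannot decrease a conditional mean, so uniformly in these $k$,
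$$E_*[H\mid A_k]\ge E_*[H\mid A]-o(1).$$

Define $y$ by $\Phi(y)=P_*(\mathcal R)$. The mean of $H$ on $A$ is at least its mean over the lowest portion of $\{H>t\}$ with the same probability. The quantile function of $H$ converges to $\Phi^{-1}$ in $L^1(0,1)$, since $H\Rightarrow N$ and $\|H\|_2\le1$. Thus $E_*[H\mid A]\ge E[N\mid t<N<y]-o(1)$. It follows that
$$\begin{aligned}E_*[H\mid A]-\mu&=P_*(G\mid\mathcal R)\{E_*[H\mid A]-E_*[H\mid G]\}\\&\ge E[N\mid t<N<y]-E[N\mid N<y]-o(1)\\&\ge g(y)-o(1).\end{aligned}$$
Under the keeping rule $y=\infty$. Under both rules, therefore, $g(y)\ge1/\kappa$. Summing over $k>k_0$ gives
$$E_*[(H-\mu)F_2]\ge\{1/\kappa-o(1)\}E_*F_2.$$

Since $0\le F_2\le E_*F_2/\varepsilon$, we may replace $H$ by $H_{k_0}$, $F_2$ by $\chi F_2$, and $E_*$ by $\hat E$, at a cost of $o_p(E_*F_2)$. Combining this with (A7) in (A5) proves (b). ∎

To bound $\kappa_1$, put $q=\Phi(y)-1/2$. Then $g(y)=\{E[N\mid0<N<y]+2\phi(0)\}/(1+2q)$. Since $\phi\le\phi(0)$, the conditional mean is at least $q/\{2\phi(0)\}$. The resulting lower bound is monotone in $q$ and is at least $1/\sqrt2$ at $q=0$ and $q=1/2$. Hence $\kappa_1\le\sqrt2$. The maximum defining $\kappa_1$ is attained at a finite $y>0$, because $g(0+)=g(\infty)>g(1)$.

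### B.4 Proof of Theorem 3.1

Let $z>\kappa$ and $L_n\to\infty$. On $\{b_1\ge L_n\tau\}$, Lemmas 2 and 3(b) give
$$|\tilde\theta-\theta|=\{1+o_p(1)\}b_1,\qquad\hat\sigma\ge\{1/\kappa-C\sqrt\varepsilon-o_p(1)\}b_1.$$
Choosing $\varepsilon$ small yields
$$P(b_1\ge L_n\tau,\ \theta\notin\mathrm{CI})\to0.\tag{A8}$$

(i) If some resample falls in $A$, then $b_1\ge c\Delta_n/B\gg\tau$ by (A4), and (A8) applies. Otherwise $\rho$, $b_1$ and $v_1$ vanish. Lemma 2 then gives
$$\tilde\theta-\theta=\tau Z+o_p(\tau),\qquad\hat\sigma\ge\tau-o_p(\tau).\tag{A9}$$
In this case noncoverage requires $|Z|\ge z-o_p(1)$, which proves (i).

(ii) If $t$ is bounded, then $\rho=1-\Phi(t)+o_p(1)$. By (A4) and (A8), coverage tends to one.

Suppose $t\to\infty$, so that $\rho\to_p0$. On $\{b_1>\tau/\sqrt t\}$, Lemmas 2 and 3(a) give
$$\hat\sigma\ge\{t-O_p(\sqrt t)\}b_1,\qquad|\tilde\theta-\theta|=O_p(\sqrt t)\,b_1.$$
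Noncoverage on this event has vanishing probability.

Under the keeping rule, $F$ depends on $W$ only through the counts of invalid variants. Given these counts, $|Y|$ has mean at most $\sqrt2$. Markov's inequality therefore gives $\hat E[|Y|F]=O_p(1)\hat EF$, and so $|\langle v_1,u\rangle|=O_p(1)b_1$. On $\{b_1\le\tau/\sqrt t\}$, projecting $v_0+v_1$ on $u$ now gives (A9).

(iii) Hoeffding's inequality gives $P_*(D)\le e^{-cJ}$. Hence $b_1+\|v_1\|=o_p(\tau)$, and Lemma 2 applies. ∎

### B.5 Proof of Theorem 3.2

Take
$$\theta=0,\quad\beta_{Xj}=1,\quad\sigma_{Xj}^2=\sigma_{Yj}^2=1/n,\quad s=\lceil J/2\rceil-1,\quad\alpha_j\in[1,2]\ \text{ for }j\in\mathcal A.\tag{A10}$$
Then $t\to0$ and $\|h\|\to1$. By exchangeability within $\mathcal A$ and within $\mathcal V$,
$$E_*[W-\mathbf1\mid H]=Hh/\|h\|^2.\tag{A11}$$

Let $y$ minimize $g$. Give $\lfloor y\sqrt J/2\rfloor$ invalid variants the common direct effect $1$. Give the others the effects $1+1/J,1+2/J,\dots$. Under Assumption 3, $\epsilon_n\le CJ\eta\ll1/J$. So Lemma 1(a) shows that only one variant is selected when the median is an invalid variant outside the cluster.

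If the median is in the cluster, every cluster member has $\ell_j\ge c\eta^2/\delta\gg\epsilon_n+\delta$. All resampled members are then selected, and at least two appear with bootstrap probability tending to one.

By (A6), under the discarding rule,
$$\|1_{\mathcal R}-1\{H\le y\}\|_2\to0,\qquad\|f1_{\mathcal R}-1\{0<H\le y\}\|_2\to0.$$
Put $q=P(N>0\mid N<y)$. By (A2), (A3) and (A11),
$$\tilde\theta\to_pq,\qquad\hat\sigma\to_p\mathrm{Cov}(N,1\{N>0\}\mid N<y)=q\,g(y)=q/\kappa_1.$$

Under the keeping rule, an invalid median lies within $O_p(\sqrt J)$ ranks of the smallest invalid ratio. Thus $\|f-1\{H>0\}\|_2\to0$. The same argument gives $\tilde\theta\to_p1/2$ and $\hat\sigma\to_p\phi(0)$. Selection consistency follows from Lemma 1. ∎

### B.6 Proof of Theorem 3.3

Now $B=\infty$ and $\rho=P_*(A)$. The set $A$ depends on the valid data, so $b_1$ and $v_1$ could be correlated with $Z$. We first show that this dependence is negligible.

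**Lemma 4.** *There is a set $A^\circ\subset D$, determined by the data on invalid variants, such that $P_*(A\triangle A^\circ)=o_p(\tau/J)$ on $\{\rho\le J\tau\}$.*

*Proof.* For $j\in\mathcal U$, let $E_j$ be the set of $w\in D$ for which $j$ is selected and $r_j\ne M$. Then $A=\bigcup_jE_j$. Put $x_j=|\hat\beta_{Xj}|$. Define $E_j(x)$ like $E_j$, after two changes to the data:

- replace all valid association estimates by their means;
- replace $x_j$ by $x$, holding $r_j$ fixed.

Neither change affects $M$ on $D$. Let $A^\circ=\bigcup_jE_j(x_j)$.

As $x$ decreases, $\ell_j$ increases, and $c_j$ does not decrease because $\nu\ge1$. By (A1), $E_j(x)$ grows. We claim that, for $\xi=CJ\delta\epsilon_n^\nu\le C'J^2\delta\eta$ with $C$ large,
$$E_j(x_j+\xi)\subset E_j\subset E_j(x_j-\xi).\tag{A12}$$

Fix $w\in D$ with $w_j>0$ and $r_j\ne M$. If $|r_j-M|>\epsilon_n$, Lemma 1(a) shows that $w$ is in none of these sets. If $|r_j-M|\le\epsilon_n$ and $\ell_j\ge4\epsilon_n$, it is in all of them.

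In the remaining case, $r_j\pm\ell_j$ are within $5\epsilon_n$ of $M$. Every valid term of $\Psi_{-j}$ is clipped at these points. Replacing the valid data changes each valid $c_k$ by $O(\lambda\delta)$, and so changes the left sides of (A1) by $O(J\lambda\delta)$. Changing $x_j$ by $\xi$ moves both left sides, in the required direction, by at least $cn\xi\ell_j\ge c'\xi\lambda\epsilon_n^{-\nu}$. This proves (A12).

Put $m_j(x)=\min\{P_*(E_j(x)),2J\tau\}$ and $I_j=m_j(x_j-\xi)-m_j(x_j+\xi)$. For fixed $r_j$ and fixed data on the other variants, $m_j$ is a fixed nonincreasing function. The integral of $I_j$ over $x_j$ is therefore at most $4\xi J\tau$. On $\Omega$, the pair $(x_j,r_j)$ has density at most $Cn$, and $r_j$ ranges over an interval of length $2\delta$. Hence
$$E\Big[1_\Omega\sum_jI_j\Big]\le CJ\cdot n\delta\cdot\xi J\tau\le CJ^4(\log n)^2\eta\,\tau=o(\tau/J).$$

If $\rho\le J\tau$, then (A12) gives $m_j(x_j+\xi)\le J\tau$. If also $\sum_jI_j<J\tau$, no truncation is active. In that case $P_*(A\triangle A^\circ)\le\sum_jI_j$, and Markov's inequality completes the proof. ∎

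**Lower bound.** By (A4) and (A8), it suffices to work on $\{\rho\le J\tau\}$. Define
$$b^\circ=\frac{E_*[(M-\theta)1_{A^\circ}]}{P_*(G)},\qquad v^\circ=\frac{E_*[(W-E_*[W\mid G])(M-\theta)1_{A^\circ}]}{P_*(G)}.$$
Set both to zero if the invalid data violate the bounds in $\Omega$. They are independent of $\zeta$. Lemmas 1(a) and 4, with $\|W\|\le J$, give
$$|b_1-b^\circ|+\|v_1-v^\circ\|\le CJ\{P_*(A\triangle A^\circ)+\epsilon_n\rho+\rho^2\}=o_p(\tau).$$

Put $X=\|v^\circ\|/\tau$. Given the invalid data, $\langle\zeta,v^\circ\rangle$ has mean zero and variance at most $C\tau^4X^2/J$. Lemma 2 gives $v_0=\zeta+o_p(\tau)$. Therefore
$$\tilde\theta-\theta=\tau Z+b^\circ+o_p(\tau),\qquad\hat\sigma=\tau\sqrt{1+X^2}\,\{1+o_p(1)\}.\tag{A13}$$

Since $J\tau\to0$, the last statement of Lemma 3 gives $b_1\le\{\kappa_0+o_p(1)\}\|v_1\|$. With $b'=\min(b^\circ/\tau,\kappa_0X)\ge0$, it follows that
$$\frac{\tilde\theta-\theta}{\hat\sigma}=\frac{Z+b'}{\sqrt{1+X^2}}+o_p(1).$$
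The pair $(b',X)$ is independent of $Z$. Conditioning on it gives $\mathrm{CP}(z)\ge\psi(z')$ for every $z'\in(\kappa_0,z)$.

The probability defining $\psi$ tends to one as $x\to\infty$, locally uniformly in $z>\kappa_0$. So its minimum is attained and is continuous in $z$. Hence $\mathrm{CP}(z)\ge\psi(z)$.

**Upper bound.** Fix $x>0$ and use the design (A10). We choose direct effects so that $b_1\sim\kappa_0x\tau$ and $\|v_1\|\sim x\tau$. Put
$$\gamma_n=\tfrac14e^2\kappa_0x\tau\sqrt{\pi J/2}\asymp n^{-1/2}.$$
Let $k$ be the least integer with $k!\gamma_n\ge J^{1/3}$, and let $p=\lceil k!\gamma_n\rceil$. Then $k\to\infty$, $k=o(\log n)$, and $J^{1/3}\le p\le kJ^{1/3}+1$. Assumption 3 gives $k^2\ll p\ll\sqrt J$.

Form $p$ pairs of invalid variants with direct effects
$$1+m/J\quad\text{and}\quad1+m/J+d,\qquad m=1,\dots,p,\qquad d=(k+\tfrac12)^{1/(1+\nu)}\eta.$$
Give the other invalid variants the effects $1+m/J$ for $m=p+1,\dots,s-p$. By Lemma 1(a), a resample in $D$ is retained exactly when its median variant $i$ is paired and its partner $j$ is selected.

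We evaluate (A1) for this pair. All other variants are at least $1/(2J)$ from $M$. Their total contribution is $O(\lambda J^{1+\nu})$, which is $o(c_j)$ because $J(Jd)^\nu\le J^2d\to0$. Also $a_i/a_j=1+O(\delta)$ and $|r_j-r_i|/\ell_j=k+\frac12+o(1)$. One inequality in (A1) therefore holds automatically. After division by $c_j$, the other reads
$$w_j\ge\{k-\tfrac12+o(1)\}w_i+o(1),$$
uniformly in $w$. For $w_i=1$ it is equivalent to $w_j\ge k$. For $w_i\ge2$ it requires $w_j\ge2k-1$.

The probability that any paired variant has count at least $2k-1$ is at most $2p/(2k-1)!\le2p/(k!)^2=O(1/n)$. This is $o(\tau/J)$. Outside that event, $A$ is the disjoint union of
$$A_{il}=\{i\text{ is the median variant},\ W_i=1,\ W_j=l\},\qquad k\le l\le2k-2,$$
where $i$ runs over the $2p$ paired variants and $j$ is its partner.

We have $P_*(W_i=1,W_j=l)\sim e^{-2}/l!$. Given these counts, $i$ is the median exactly when the total count above the pair takes one specified value. That total is binomial with variance asymptotic to $J/4$, and the specified value is within $O(p)=o(\sqrt J)$ of its mean. By Stirling's formula, uniformly in $i$ and $l$,
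$$P_*(A_{il})\sim\frac{e^{-2}}{l!}\sqrt{\frac2{\pi J}}.$$
Summation gives $\rho\sim\kappa_0x\tau/2$. Since $f=1+o(1)$ on $A$ and $P_*(\mathcal R)\to1/2$, we obtain $b_1\sim\kappa_0x\tau$.

On $A_{il}$ the total counts above and below the pair are fixed. By exchangeability within these two blocks, $E_*[W-\mathbf1\mid A_{il}]$ has entry $l-1$ at $j$ and entries $O(p/J)$ elsewhere. Each $i$ carries a share $O(1/p)$ of $\rho$, and the large entries occupy different coordinates. Using $f=r_i+O(\epsilon_n)$ on $A_{il}$, we find
$$\|E_*[(W-\mathbf1)f1_A]\|\le C\rho\Big(\frac k{\sqrt p}+\frac p{\sqrt J}+J\epsilon_n\Big)+o(\tau)=o(\tau).$$
Thus $v_1=-b_1E_*[W-\mathbf1\mid\mathcal R]+o(\tau)$. By (A2) and (A11), this conditional mean has norm tending to $|E[N\mid N<0]|=1/\kappa_0$. Hence $\|v_1\|\sim x\tau$.

By (A13), coverage converges to $P(|N+\kappa_0x|\le z\sqrt{1+x^2})$. Minimizing over $x$ gives $\mathrm{CP}(z)\le\psi(z)$. Finally, as $x\to0$, this probability equals
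$$2\Phi(z)-1-z\phi(z)(\pi/2-1)x^2+O(x^4),$$
so $\psi(z)<2\Phi(z)-1$. ∎
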